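# Exact Worst-Case Optimality of Greedy 2-Coordinate Updates in High Dimension under the 1-Norm PL Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a sum constraint, $k$ greedy 2-coordinate updates multiply the optimality gap by at most $(1-1/\kappa)^k$, where $\kappa$ is the condition number given by the Polyak-Łojasiewicz (PL) inequality in the 1-norm. We prove that this is exactly the best dimension-independent rate. For fixed $\kappa$ and $k$, in the limit of large dimension, no first-order method has a smaller worst-case factor. This holds already for least squares, and even if the method is randomized, updates every coordinate, and evaluates any fixed number of gradients in parallel. For methods that update two coordinates at a time, and for large $\kappa$, we also show that the iteration count $\kappa\ln(1/\epsilon)$ is optimal up to any fixed factor $1+\eta$ in dimension $\kappa\cdot\mathrm{poly}(1/\epsilon)$, whatever information the method uses.

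## 1. Introduction

Greedy 2-coordinate descent solves problems of the form

$$\min_{x\in\mathbb R^n} f(x),\quad\text{subject to }\sum_{i=1}^n x_i=c, \tag{1}$$

by moving mass from the coordinate with the largest partial derivative to the coordinate with the smallest. The authors of [2] call this method q-2-GCD. They observe that it is a form of steepest descent in the 1-norm, and deduce the rate $(1-\mu_1/4L)^k$. Here $L$ is a blockwise Lipschitz constant and $\mu_1$ is a proximal-PL constant in the 1-norm. Ramesh et al. [16] sharpen the rate to $(1-1/\kappa)^k$ with $\kappa=L/(2\mu_1)$. Both works build on analyses of the unconstrained Gauss-Southwell rule [8, 15], and both stress that $n$ does not appear in the rate.

The method computes a full gradient, uses two of its entries, and keeps no memory. One might therefore expect a better method to have a better dimension-independent rate, at least on quadratics. In the Euclidean norm, conjugate gradient replaces the condition number of a convex quadratic by its square root. In the 1-norm, Nesterov's method [14] with restarts replaces $\kappa$ by $O(\sqrt{\kappa\ln n})$ for convex functions, which is nearly free of $n$.

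Existing lower bounds do not settle this question. Exact oracle complexities are known for Euclidean strongly convex problems [6], and bounds against randomized methods are known for Euclidean quadratics [4, 17]. Yue, Fang and Lin [19] prove that gradient descent is optimal up to a constant factor under the Euclidean PL inequality, using non-convex instances. Guzmán and Nemirovski [7] prove a bound of order $1/(k\ln k)$ for smooth convex minimization over a cube. A cube is a linear image of a 1-norm ball of exponential dimension, so this also obstructs acceleration in the 1-norm. However, it loses a logarithm and its instances are not quadratic. Kornowski and Shamir [9] give matrix-vector lower bounds for games on the simplex, and Aguirre and Ostrovskii [1] rule out acceleration under the different assumption of smoothness relative to the entropy. For sparse methods, there are lower bounds on sublinear rates [11] and on the linear rate of matching pursuit itself [10].

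In this work, we show that *the greedy rate is the exact minimax rate as $n\to\infty$, and that least squares problems attain it*. Theorem 4 treats deterministic methods, in dimension exponential in $k$. Theorem 5 treats randomized and parallel methods, in sufficiently large dimension. Theorem 8 gives the sharp leading constant for large $\kappa$ in polynomial dimension, for all methods that update two coordinates at a time. We know of no earlier lower bound of order $\kappa\ln(1/\epsilon)$ for general first-order methods on quadratics in this setting.

## 2. Notations and Definitions

After a translation, we may assume that $c=0$ and that the initial point is $x^0=0$. We write $f^*$ for the optimal value of (1), $\|\cdot\|$ for the Euclidean or operator norm, and

$$\operatorname{osc}(x)=\max_i\nabla_if(x)-\min_j\nabla_jf(x).$$

Fix $L,\mu_1>0$ with $\kappa=L/(2\mu_1)>1$. The class $\mathcal F_n$ consists of the differentiable functions on $\mathbb R^n$ such that

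$$\|\nabla_bf(x+d)-\nabla_bf(x)\|\le L\|d\| \tag{2}$$

for all $x$, all blocks $b$ of two coordinates and all $d$ supported on $b$, and

$$\operatorname{osc}(x)^2\ge 8\mu_1\,(f(x)-f^*) \tag{3}$$

for all feasible $x$. Condition (3) is the Prox-PL inequality in the 1-norm of [2, 16]; see Appendix A.1. A *least squares function* has the form $\frac12\|Ax-\beta\|^2$.

A *first-order method* knows $L$ and $\mu_1$. It chooses $x^t\in\mathbb R^n$ as a function of the values and gradients of $f$ at $x^0,\dots,x^{t-1}$. Its points need not be feasible, bounded, or in the span of earlier gradients. A method with *batch size* $B$ chooses $B$ points in each iteration $t\ge1$ and receives the value and gradient at each of them. A *randomized* method is a measurable function of this information and of a random seed.

Our instances will satisfy (2) and (3) with constants $L',\mu_1'$ that do not depend on the method and obey $L'/(2\mu_1')\le\kappa$. Multiplication by the fixed number $L/L'$ puts them in $\mathcal F_n$, so we only check this ratio.

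## 3. Algorithm and Theoretical Results

We first recall the method and its known rate.

**Algorithm 1** q-2-GCD [2]

1. Choose $i\in\arg\max_i\nabla_if(x^t)$ and $j\in\arg\min_j\nabla_jf(x^t)$.
2. Set $x^{t+1}=x^t+\frac{\operatorname{osc}(x^t)}{2L}(e_j-e_i)$.

**Proposition 1 ([16])** *For $f\in\mathcal F_n$, Algorithm 1 satisfies $f(x^k)-f^*\le(1-1/\kappa)^k(f(x^0)-f^*)$.*

**Proof** By (2), a step decreases $f$ by at least $\operatorname{osc}(x^t)^2/(4L)$. By (3), this is at least $(f(x^t)-f^*)/\kappa$. ∎

For least squares, $\kappa$ is controlled by the geometry of the columns.

**Proposition 2** *Let $f(x)=\frac12\|Ax-\beta\|^2$ with $\|\beta\|=1$. Suppose that the convex hull of the columns $a_i$ of $A$ contains the ball of radius $\rho>0$ about the origin. Then $f^*=0$, some solution of (1) has $\|x^*\|_1\le1/\rho$, and (2) and (3) hold with*

$$L'=\max_{i\ne j}\big\|[a_i\ a_j]\big\|^2\le2\max_i\|a_i\|^2,\qquad \mu_1'=\rho^2.$$

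**Proof** Write $\pm\rho\beta=A\lambda^\pm$ with probability vectors $\lambda^\pm$. Then $x^*=(\lambda^+-\lambda^-)/(2\rho)$ is feasible and $f(x^*)=0$. With $r=Ax-\beta$ we have $\nabla_if(x)=\langle a_i,r\rangle$. Hence $\operatorname{osc}(x)\ge2\rho\|r\|$, which gives (3). The Hessian block on $\{i,j\}$ is $[a_i\ a_j]^T[a_i\ a_j]$, which gives (2). ∎

### 3.1. Lower Bound Analysis

Proposition 2 only asks that good columns exist, and they may be a tiny fraction of all columns. We hide each good column among many truncated copies of itself. The copies agree with it on the entries that the method has seen, so the method needs one iteration to discard each layer of copies.

#### 3.1.1. A NORM IN WHICH TRUNCATION IS CHEAP

Fix $\kappa_0>1$ and let $\theta=\sqrt{1-1/\kappa_0}$. For $u=(u_0,\dots,u_k)$, define

$$\|u\|_\theta^2=u_0^2+\kappa_0\sum_{t=1}^k(u_t-\theta u_{t-1})^2,\qquad \beta=(1,\theta,\dots,\theta^k).$$

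This norm is Euclidean after a linear change of coordinates, so Proposition 2 applies to it. Also $\|\beta\|_\theta=1$. The form is a variant of Nesterov's tridiagonal quadratic [13]. Let $u_{<s}$ denote $u$ with the entries $u_s,\dots,u_k$ set to zero.

**Lemma 3** *For $0\le t\le k$ and $1\le s\le k$, we have $|u_t|\le\|u\|_\theta$ and $\|u_{<s}\|_\theta\le\sqrt{\kappa_0}\,\|u\|_\theta$.*

**Proof** Since $\theta^2+1/\kappa_0=1$, the Cauchy-Schwarz inequality gives $u_t^2\le u_{t-1}^2+\kappa_0(u_t-\theta u_{t-1})^2$. Summing proves the first claim. Then

$$\|u_{<s}\|_\theta^2\le\|u\|_\theta^2+\kappa_0\theta^2u_{s-1}^2\le\kappa_0\|u\|_\theta^2.\qquad∎$$

Given rows $v_0,\dots,v_k\in\mathbb R^n$ of a matrix $V$, let

$$f_t(x)=\frac12(\langle v_0,x\rangle-1)^2+\frac{\kappa_0}2\sum_{s=1}^t\langle v_s-\theta v_{s-1},x\rangle^2. \tag{4}$$

Then $f_k(x)=\frac12\|Vx-\beta\|_\theta^2$ and $f_k(0)=\frac12$. Lemma 3 gives

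$$f_k(x)\ge\tfrac12(\langle v_t,x\rangle-\theta^t)^2\qquad(0\le t\le k). \tag{5}$$

Thus the same number $\kappa_0$ controls both the cost of truncation and the decay of the gap. This is why no constant is lost below.

#### 3.1.2. DETERMINISTIC METHODS

**Theorem 4** *Let $k\ge1$, let $\eta\in(0,1)$ satisfy $(1-\eta)\kappa>1$, and let $n\ge(7/\eta)^{2k+1}$. For every deterministic first-order method with batch size one, there is a least squares function $f\in\mathcal F_n$ such that*

$$f(x^t)-f^*\ge\Big(1-\frac1{(1-\eta)\kappa}\Big)^t\,(f(x^0)-f^*)>0\qquad(1\le t\le k). \tag{6}$$

**Proof** Put $\kappa_0=(1-\eta)\kappa$ and $m=\lceil6/\eta\rceil$, so that $7\le m\le7/\eta$. Let $U$ be a $\sqrt{2/m}$-net of the unit sphere of $\|\cdot\|_\theta$. By the usual volume argument we can take $|U|\le(1+\sqrt{2m})^{k+1}\le m^{k+1}$. Each unit vector has inner product at least $1-1/m$ with some point of $U$. Hence the convex hull of $U$ contains the ball of radius $\rho=1-1/m$.

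Choose a set $S_0$ of $|U|m^k\le n$ coordinates. Give each $i\in S_0$ a *label* $u(i)\in U$, using every label $m^k$ times. All rows will vanish outside $S_0$. Set $v_0(i)=u_0(i)$ on $S_0$, and answer the query $x^0=0$ according to $f_0$. The other rows are built by the following resisting oracle, in the sense of [12].

**Algorithm 2** Reply to the query $x^t$, for $t=1,\dots,k$

1. Find $y^t\in x^t+\operatorname{span}(y^1,\dots,y^{t-1})$ with $\langle\sigma^s,y^t\rangle=0$ for all $s<t$.
2. For each label, keep the $m^{k-t}$ coordinates of $S_{t-1}$ with that label on which $|y^t_i|$ is smallest. These form $S_t$. Let $D_t=S_{t-1}\setminus S_t$.
3. Let $\sigma^t_i=\operatorname{sign}(y_i^t)$ on $D_t$ and $\sigma_i^t=0$ elsewhere, where $\operatorname{sign}(0)=0$. Let $\gamma_t=\langle\sigma^t,y^t\rangle$.
4. Set $v_t(i)=u_t(i)$ on $S_t$. Then, for $s=t,t-1,\dots,1$, set
$$v_t(i)=-\frac{\sigma_i^s}{\gamma_s}\sum_{j\in S_s}y_j^s\,v_t(j)\qquad(i\in D_s), \tag{7}$$
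with $v_t(i)=0$ if $\gamma_s=0$.
5. Return $f_t(x^t)$ and $\nabla f_t(x^t)$.

Step 1 is done by subtracting multiples of $y^1,\dots,y^{t-1}$ in this order. Subtracting a multiple of $y^s$ preserves orthogonality to $\sigma^r$ for $r<s$. It can enforce orthogonality to $\sigma^s$ unless $\gamma_s=0$, and in that case $\sigma^s=0$. Step 4 is well defined because $S_s=S_t\cup D_t\cup\dots\cup D_{s+1}$. Step 2 guarantees that

$$\gamma_s\ge(m-1)\sum_{j\in S_s}|y_j^s|. \tag{8}$$

We take $f=f_k$.

*The replies are consistent.* We claim that $\langle v_t,y^s\rangle=0$ for $s\le t$. By (7), the contributions of $S_s$ and $D_s$ cancel; if $\gamma_s=0$, both vanish by (8). On each $D_r$ with $r<s$, the row $v_t$ is a multiple of $\sigma^r$, which is orthogonal to $y^s$. This proves the claim.

The vectors $y^1,\dots,y^t$ and $x^1,\dots,x^t$ have the same span, so

$$\langle v_t,x^s\rangle=0\qquad(s\le t). \tag{9}$$

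By (4) and (9), $f-f_t$ is a sum of squares of linear forms that vanish at $x^t$. So the replies are the true values and gradients of $f$.

*The gap is large.* By (5) and (9), $f(x^t)\ge\theta^{2t}/2=(1-1/\kappa_0)^tf(x^0)$.

*The instance is in the class.* Let $a_i$ be the columns of $V$ and let $R=\max_i\|a_i\|_\theta$. The columns indexed by $S_k$ are exactly the points of $U$. So Proposition 2 applies with $\rho=1-1/m$, and $f^*=0$.

Every column indexed by $S_{s-1}$ agrees with its label in the entries $0,\dots,s-1$. For $i\in D_s$, equation (7) gives the remaining entries:

$$a_i=u(i)_{<s}-\frac{\sigma_i^s}{\gamma_s}\sum_{j\in S_s}y_j^s\,\big(a_j-u(j)_{<s}\big),$$

where the second term is absent if $\gamma_s=0$. By Lemma 3 and (8),

$$\|a_i\|_\theta\le\sqrt{\kappa_0}+\frac{R+\sqrt{\kappa_0}}{m-1}.$$

All other columns have norm $0$ or $1$ and satisfy the same bound. Taking the maximum over $i$ and rearranging gives $R\le\sqrt{\kappa_0}/(1-2/m)$. With $L'=2\kappa_0/(1-2/m)^2$ and $\mu_1'=\rho^2$, we conclude that

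$$\frac{L'}{2\mu_1'}=\frac{\kappa_0}{(1-2/m)^2(1-1/m)^2}\le\frac{\kappa_0}{1-6/m}\le\kappa.\qquad∎$$

#### 3.1.3. RANDOMIZED AND PARALLEL METHODS

Algorithm 2 adapts the instance to the queries. Against a randomized method the instance must be fixed in advance. A quadratic has no flat region in which to hide information, so one exact gradient at a random point can depend on all the sets $S_t$. We mask this dependence with additional random rows.

**Theorem 5** *Let $k,B\ge1$ and $\eta,\delta\in(0,1)$, with $(1-\eta)\kappa>1$. There is an $n_0=n_0(k,B,\kappa,\eta,\delta)$ such that the following holds for $n\ge n_0$. For every randomized first-order method with batch size $B$, there is a least squares function $f\in\mathcal F_n$ such that, with probability at least $1-\delta$, every point $x^t$ queried in every iteration $1\le t\le k$ satisfies (6).*

**Proof** We choose the sets $S_t$ at random and add a block of noisy rows for each layer. In each iteration, the noise hides the contribution of the deeper layers in total variation. The full proof is in Appendices A.2 and A.3. ∎

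**Corollary 6** *For all $\kappa>1$ and $k,B\ge1$,*

$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{f\in\mathcal F_n,\ f(x^0)>f^*}\ \frac{\mathbb E f(x^k)-f^*}{f(x^0)-f^*}=\Big(1-\frac1\kappa\Big)^k.$$

*Here the infimum is over randomized first-order methods with batch size $B$, and $x^k$ is any designated point of iteration $k$. The limit is the same if the methods must be deterministic, or if $f$ must be a least squares function.*

**Proof** Proposition 1 gives the upper bound. For the lower bound, let $\eta,\delta\to0$ in Theorem 5, noting that its instances have $f\ge f^*=0$ everywhere. ∎

#### 3.1.4. THE ROLE OF THE DIMENSION

Exponential dimension cannot be avoided in Theorem 4. This follows from a standard use of acceleration.

**Proposition 7** *Let $n\ge3$ and $k\ge1$. Some deterministic first-order method satisfies, for every convex $f\in\mathcal F_n$,*

$$f(x^k)-f^*\le\frac{32e^2\kappa\ln n}{k^2}\,(f(x^0)-f^*).$$

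**Proof** We apply Nesterov's method [14]. The details are in Appendix A.4. ∎

Take $\eta=1/2$, $\kappa\ge4$ and $k=\lceil\kappa\rceil$. The factor in (6) is then bounded below by an absolute positive constant. So the smallest dimension in which the conclusion of Theorem 4 holds for these parameters is $e^{\Theta(\kappa)}$.

The accelerated method updates all coordinates at once. In contrast, $k$ two-coordinate updates produce a point with at most $2k$ nonzero entries. For such points, a much smaller dimension suffices.

**Theorem 8** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. If $k\ge\kappa\ge C$ and $n\ge\kappa e^{Ck/\kappa}$, then there is a least squares function $f\in\mathcal F_n$ such that every $x$ with at most $2k$ nonzero entries satisfies*

$$f(x)-f^*>e^{-(1+\eta)k/\kappa}\,(f(x^0)-f^*).$$

**Proof** We use Gaussian columns and a random target, and count supports. The idea comes from rate-distortion theory for sparse regression codes [18]. The full proof is in Appendix A.5. ∎

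For $\epsilon\le e^{-3}$ and $\kappa\ge\max(C,2)$, take $k=\lfloor\kappa\ln(1/\epsilon)/(1+\eta)\rfloor$. In any dimension $n\ge\kappa\epsilon^{-C}$, we obtain one instance on which every sequence of two-coordinate updates needs more than $\kappa\ln(1/\epsilon)/(1+\eta)$ steps to reach relative gap $\epsilon$. This covers second-order selection rules, steps that increase $f$, and sequences planned with full knowledge of $f$. Algorithm 1 needs at most $\lceil\kappa\ln(1/\epsilon)\rceil$ steps.

## 4. Conclusion

We showed that $(1-2\mu_1/L)^k$ is the best rate that a first-order method can guarantee for problem (1) in terms of $L$, $\mu_1$ and $k$ alone, even for least squares. A better guarantee must involve the dimension, a stronger oracle, or a further assumption. Our instances are rank deficient, so the results do not cover the subclass of strongly convex functions. We also did not estimate the threshold $n_0$ in Theorem 5, and we leave open whether it can be taken singly exponential in $k$.

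## Appendix A. Additional proofs

### A.1. The Prox-PL inequality in the 1-norm

The condition in [2, 16] is $\frac12\mathcal D(x)\ge\mu_1(f(x)-f^*)$ for feasible $x$, where

$$\mathcal D(x)=-2L\min_{d^T1=0}\Big[\langle\nabla f(x),d\rangle+\frac L2\|d\|_1^2\Big].$$

If $d^T1=0$ and $\|d\|_1=s$, then the positive and negative parts of $d$ both have mass $s/2$. So the smallest value of $\langle\nabla f(x),d\rangle$ is $-s\operatorname{osc}(x)/2$. Minimizing over $s$ gives $\mathcal D(x)=\operatorname{osc}(x)^2/4$, and the condition becomes (3).

### A.2. A masking lemma

**Lemma 9** *Fix $p\ge1$. For $N>p$, let $\xi=1/\ln N$ and $W=\bar W+\xi G\in\mathbb R^{p\times N}$, where $\|\bar W\|_F^2\le N$ and $G$ has independent standard Gaussian entries. Let $X\in\mathbb R^{N\times p}$ have orthonormal columns. The following hold as $N\to\infty$, uniformly in the deterministic matrices $\bar W$, $X$ and $E$.*

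*(a) With probability $1-o(1)$, $WX$ is invertible and $\|(WX)^{-1}\|_F<\ln^2N$.*

*(b) Suppose that $E\in\mathbb R^{N\times p}$, that $\Gamma=X^TE$ is symmetric, that $\|E\|_F\le N^{-1/3}$, and that $\|\Gamma\|_F\le N^{-2/3}$. Then the laws of $W^TWX+E$ and $W^TWX$ are at total variation distance $o(1)$.*

**Proof** Complete $X$ to an orthogonal matrix $[X\ X_\perp]$. The matrices $K=WX$ and $Z=WX_\perp$ are independent. Their entries are independent Gaussians of variance $\xi^2$, and their means $\bar K,\bar Z$ have Frobenius norm at most $\sqrt N$.

(a) Let $h_j$ be the distance from row $j$ of $K$ to the span of the other rows. Conditioning on those rows gives $\Pr(h_j\le s)\le s/\xi$. We also have $\|K^{-1}\|_F^2=\sum_jh_j^{-2}$. Taking $s=\sqrt p/\ln^2N$ bounds the failure probability by $p^{3/2}/\ln N$.

(b) The notation $\tilde O$ hides powers of $\ln N$ and constants that depend on $p$. The open set

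$$\Omega=\{K\text{ invertible}:\ \|K^{-1}\|_F<\ln^2N,\ \|K-\bar K\|_F<1\}$$

has probability $1-o(1)$. For $K\in\Omega$ and large $N$, define

$$J=(I+K^{-T}\Gamma K^{-1})^{1/2},\qquad K'=JK,\qquad Z'=J^{-1}(Z+K^{-T}E^TX_\perp).$$

Outside $\Omega$, put $(K',Z')=(K,Z)$. On $\Omega$, the matrices $J-I$ and $J^{-1}-I$, and the derivative of $K\mapsto J$, are all $\tilde O(N^{-2/3})$.

Let $W'=K'X^T+Z'X_\perp^T$. On $\Omega$ we have $K'^TK'=K^TK+\Gamma$ and $Z'^TK'=Z^TK+X_\perp^TE$. Hence $W'^TW'X=W^TWX+E$ there. It therefore suffices to show that $(K',Z')$ and $(K,Z)$ are close in total variation.

*Replacing $Z'$ by $Z$.* Given $K\in\Omega$, the columns of $Z'$ are independent Gaussians with covariance $\xi^2J^{-2}$. The mean of $Z'$ differs from $\bar Z$ by $\tilde O(N^{-1/6})$ in Frobenius norm. So its Kullback-Leibler divergence from the law of $Z$ is

$$\frac{N-p}2\big(\operatorname{tr}J^{-2}-p-\ln\det J^{-2}\big)+\tilde O(N^{-1/3})=N\cdot\tilde O(N^{-4/3})+\tilde O(N^{-1/3})=o(1).$$

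By Pinsker's inequality, $(K',Z')$ is within $o(1)$ of $(K',Z)$. In the latter pair, $Z$ is independent of $K'$.

*Replacing $K'$ by $K$.* The map $K\mapsto K'$ is injective on $\Omega$, because $J^{-2}=I-K'^{-T}\Gamma K'^{-1}$ determines $J$ from $K'$. Since $\|K\|_F\le\sqrt N+1$, both $K'-K$ and its derivative are $\tilde O(N^{-1/6})$. So the Gaussian density $\varphi$ of $K$ satisfies

$$\varphi(K')\,|\det(\partial K'/\partial K)|=(1+o(1))\,\varphi(K)$$

uniformly on $\Omega$. A change of variables now gives, for every Borel set $Q$,

$$\Pr(K\in Q)\ge(1-o(1))\Pr(K\in\Omega,\ K'\in Q)\ge\Pr(K'\in Q)-o(1).$$

Thus $K'$ is within $o(1)$ of $K$. ∎

### A.3. Proof to Theorem 5

Choose $\kappa_0\in((1-\eta)\kappa,\kappa)$. Then choose $\alpha>0$ and $\zeta\in(0,1/2)$ so small that

$$\frac{1-1/\kappa_0}{1+\alpha^2}\ge1-\frac1{(1-\eta)\kappa},\qquad \frac{(\sqrt{\kappa_0}+\zeta)^2}{(1-2\zeta)^2}\le\kappa. \tag{10}$$

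We construct a random $f$ whose law does not depend on the method. We show that, for every deterministic method, with probability at least $1-\delta$ the function $f$ is in the class and (6) holds for all queries. Averaging over the seed and applying Fubini's theorem then gives a fixed $f$ for each randomized method.

**The instance.** Equip $\mathbb R^{k+1}\times\mathbb R^B\times\mathbb R^{2B}\times\dots\times\mathbb R^{kB}$ with the squared norm $\|u\|_\theta^2+\sum_t\|z_t\|^2$. Let $U$ be a finite set of unit vectors $(u,z_1,\dots,z_k)$ whose convex hull contains the ball of radius $1-\zeta$.

We will choose integers $m_0>m_1>\dots>m_k=1$. Let $S_0$ contain $m_0$ coordinates with each label in $U$, and put $n_0=|S_0|$. Obtain $S_t$ from $S_{t-1}$ by keeping, for each label, a uniformly random subset of $m_t$ coordinates.

Set $v_t(i)=u_t(i)$ on $S_t$ and $v_t(i)=0$ elsewhere. For $t\ge1$, let $W_t\in\mathbb R^{tB\times n}$ have zero columns outside $S_{t-1}$, and columns

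$$z_t(i)+\frac{g_t(i)}{\ln|S_{t-1}|}\qquad(i\in S_{t-1}),$$

where the $g_t(i)$ are independent standard Gaussian vectors. Define

$$f(x)=\frac12\|Vx-\beta\|_\theta^2+\frac12\sum_{t=1}^k\|W_tx\|^2.$$

Without the Gaussian terms, the columns indexed by $S_k$ are the points of $U$, and every column has norm at most $\sqrt{\kappa_0}$ by Lemma 3. The largest of $N$ standard Gaussian vectors of fixed dimension has norm $O(\sqrt{\ln N})$ with probability $1-o(1)$. So, if $m_0,\dots,m_{k-1}$ are large, then with probability at least $1-\delta/2$ the noise moves every column by at most $\zeta$. On this event, Proposition 2 applies with $\rho=1-2\zeta$. By (10), $f$ is in the class, and $f^*=0$.

Let $\omega_t$ denote the randomness of layer $t$: the positions of $S_t$ within $S_{t-1}$, and the Gaussian vectors indexed by position. The variables $\omega_1,\dots,\omega_k$ are independent. Put

$$M_t=\kappa_0(v_t-\theta v_{t-1})(v_t-\theta v_{t-1})^T,\qquad H_t=\sum_{s=t}^k(M_s+W_s^TW_s),\qquad H_{k+1}=0.$$

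The matrix $H_t$ is supported on $S_{t-1}\times S_{t-1}$ and is a function of $S_{t-1}$ and $\omega_{\ge t}$. Moreover, $f(x)=\frac12(\langle v_0,x\rangle-1)^2+\frac12x^TH_1x$, where $v_0$ is deterministic. So $H_1x$ determines the reply to a query $x$.

**A simulation.** We run the method from transcripts $\tau_t=(S_1,Y_1,\dots,S_t,Y_t)$, where $\tau_0$ is empty. Suppose that the queries of iteration $t$ have been computed from $\tau_{t-1}$. By a fixed measurable rule, choose $X_t\in\mathbb R^{n\times tB}$ with orthonormal columns supported on $S_{t-1}$. We require its range to contain the restrictions to $S_{t-1}$ of these $B$ queries and of the $(t-1)B$ columns of $X_{t-1}$. Set $Y_t=H_tX_t$.

Then $H_tx=Y_tX_t^Tx$ whenever $x$ is a current query or a column of some $X_s$ with $s\le t$. The matrices $M_1,\dots,M_t$ are determined by $\tau_t$. For $s=t-1,\dots,1$ in turn, we recover $W_s^TW_s$ from the identities

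$$C_s:=W_s^TW_sX_s=Y_s-M_sX_s-\sum_{s<r<t}(M_r+W_r^TW_r)X_s-H_tX_s,$$

$$W_s^TW_s=C_s(X_s^TC_s)^{-1}C_s^T.$$

The second identity holds whenever the square matrix $W_sX_s$ is invertible. We then compute $H_1x=\sum_{s<t}(M_s+W_s^TW_s)x+H_tx$ for each current query and reply accordingly.

With pseudo-inverses, these formulas define the simulated replies for every transcript. In particular, $X_t$ is always a function of $\tau_{t-1}$. If all the matrices $W_sX_s$ are invertible, the simulated run is the true run.

**One iteration.** Let $\mathcal E_t$ be the event that $W_tX_t$ is invertible and that

$$|\langle v_t,x\rangle|\le\alpha\|W_tx\|\quad\text{for every query }x\text{ of iteration }t. \tag{11}$$

Both $\mathcal E_t$ and $(\tau_t,\omega_{>t})$ are determined by $(\tau_{t-1},\omega_{\ge t})$.

Fix any value of $\tau_{t-1}$, and draw $\omega_{\ge t}$ from its unconditional law. Keep $m_t,\dots,m_k$ fixed and let $N=|S_{t-1}|\to\infty$. The estimates below are uniform in $\tau_{t-1}$, in the method, and in $m_0,\dots,m_{t-2}$.

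Let $X'$ be $X_t$ with the rows outside $S_t$ set to zero. Then $\mathbb E\|X'\|_F^2=tB|S_t|/N$. The law of $\|H_{t+1}\|$ does not depend on $N$. So, with probability $1-o(1)$,

$$\|X'\|_F^2\le\frac{\ln N}N\quad\text{and}\quad\|H_{t+1}\|\le\ln N. \tag{12}$$

We draw two conclusions.

(i) *The event $\mathcal E_t$ has probability $1-o(1)$.* The restriction of a query $x$ to $S_{t-1}$ has the form $X_tw$. When (12) and the event in Lemma 9(a) hold,

$$\|W_tx\|\ge\frac{\|w\|}{\ln^2N},\qquad|\langle v_t,x\rangle|\le\|v_t\|\,\|X'w\|\le\sqrt{\frac{|S_t|\ln N}N}\,\|w\|.$$

Here we used $|v_t(i)|\le1$, from Lemma 3. These bounds imply (11) for large $N$.

(ii) *The pair $(\tau_t,\omega_{>t})$ is within total variation $o(1)$ of an independent pair.* Write

$$Y_t=M_tX_t+W_t^TW_tX_t+E,\qquad E=H_{t+1}X'.$$

The matrix $X_t^TE=X'^TH_{t+1}X'$ is symmetric. Under (12), the size conditions of Lemma 9(b) hold for large $N$. Condition on $S_t$ and $\omega_{>t}$. This fixes $M_t$, $E$ and the event (12), and leaves the law of $W_t$ unchanged. By Lemma 9(b), deleting $E$ from $Y_t$ changes the law of $(\tau_t,\omega_{>t})$ by $o(1)$. After the deletion, $\tau_t$ depends only on $\tau_{t-1}$ and $\omega_t$, so it is independent of $\omega_{>t}$.

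**All iterations.** Choose $m_{k-1},m_{k-2},\dots,m_0$, in this order, so large that the errors in (i) and (ii) are at most $\delta'=\delta/(2k^2)$ for every $t$.

We claim that, in the simulation, the law of $(\tau_t,\omega_{>t})$ is within total variation $t\delta'$ of a product law whose second factor is the law of $\omega_{>t}$. This is trivial for $t=0$. For the induction step, replace the law of $(\tau_{t-1},\omega_{\ge t})$ by such a product, at a cost of $(t-1)\delta'$. Applying a fixed map does not increase total variation, so (ii) proves the claim for $t$.

The claim and (i) show that $\mathcal E_t$ fails with probability at most $t\delta'$. Hence all the events $\mathcal E_t$ hold with probability at least $1-\delta/2$. In that case the simulated run is the true run. By (5) and (11), each query $x$ of iteration $t$ satisfies

$$2f(x)\ge\min_{s\in\mathbb R}\Big[(s-\theta^t)^2+\frac{s^2}{\alpha^2}\Big]=\frac{\theta^{2t}}{1+\alpha^2}.$$

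Since $f(x^0)=1/2$ and $t\ge1$, the first inequality in (10) gives (6). Together with the event that $f$ is in the class, the total failure probability is at most $\delta$. ∎

### A.4. Proof to Proposition 7

We first bound the distance to a solution. Run Algorithm 1 and put $\Delta_t=f(x^t)-f^*$. Step $t$ has 1-norm length $s_t=\operatorname{osc}(x^t)/L$. By (2) and (3),

$$\Delta_t-\Delta_{t+1}\ge\frac{\operatorname{osc}(x^t)^2}{4L}\ge s_t\sqrt{\mu_1\Delta_t/2}.$$

Hence $s_t\le\sqrt{8/\mu_1}\,(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}})$. So the iterates converge to a solution with $\|x^*\|_1^2\le8\Delta_0/\mu_1$.

Next, $x+d$ is a convex combination of the points $x\pm\|d\|_1e_i$. Convexity and (2) give

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac L2\|d\|_1^2.$$

For a convex function on $\mathbb R^n$, this is equivalent to $\nabla f$ being $L$-Lipschitz from the 1-norm to the $\infty$-norm.

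Theorem 2 of [14] applies to such a function on a closed convex set. Given a prox-function $\psi\ge0$ that is $\sigma$-strongly convex in the 1-norm and vanishes at $x^0$, it yields a gap of at most $4L\psi(x^*)/(\sigma k(k+1))$ after $k$ gradients. We use the standard choice $\psi(x)=\frac12\|x\|_p^2$ with $p=1+1/\ln n$. It has $\sigma\ge1/(e^2\ln n)$ and $\psi(x^*)\le4\Delta_0/\mu_1$. Substituting $L/\mu_1=2\kappa$ gives the result. ∎

### A.5. Proof to Theorem 8

Let $\lambda\ge2$ be an integer, to be chosen depending only on $\eta$. Put

$$\ell=k/\kappa\ge1,\qquad p=2\lambda k,\qquad\rho^2=(1+\eta/2)\lambda\ell.$$

Let $q$ be the probability that a standard Gaussian exceeds $\rho$. Since $\rho\ge1$, we have $q\ge e^{-\rho^2/2}/(6\rho)$.

**The columns.** The $\varepsilon$-net theorem [3] gives an absolute constant $C_0\ge1$ with the following property. With probability at least $3/4$, a sample of $N=\lceil C_0(p/q)\ln(2/q)\rceil$ independent points in $\mathbb R^p$ meets every halfspace of probability at least $q$. Take standard Gaussian points $a_1,\dots,a_N$. On this event they meet $\{a:\langle a,w\rangle\ge\rho\}$ for every unit vector $w$, so their convex hull contains the ball of radius $\rho$. For an absolute constant $C_1$,

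$$2k\le N\le C_1\lambda k\rho^3e^{\rho^2/2}. \tag{13}$$

A standard Gaussian $p\times2$ matrix has norm at most $\sqrt p+\sqrt2+s$, except with probability $e^{-s^2/2}$ [5, Theorem II.13]. With $s^2=2\ln(2N^2)$, this bound holds for all pairs of columns with probability at least $3/4$. Fix columns for which both events hold.

By (13), $s^2/p=O(1/\kappa+(\ln p)/p)$. Since $p\ge\kappa$, this tends to zero as $\kappa\to\infty$, uniformly in $k\ge\kappa$. So, for $\kappa$ large in terms of $\eta$, Proposition 2 gives, for every unit target $\beta$,

$$\frac{L'}{2\mu_1'}\le\frac{(1+\eta/2)\,p}{2\rho^2}=\kappa.$$

**The target.** Draw $\beta$ uniformly from the unit sphere. Its squared distance to a fixed subspace of dimension $2k$ has the distribution $\mathrm{Beta}((\lambda-1)k,k)$. This is the law of the $(\lambda-1)k$-th smallest of $\lambda k-1$ independent uniform variables on $[0,1]$. So the squared distance is at most $\epsilon=e^{-(1+\eta)\ell}$ with probability at most

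$$\binom{\lambda k-1}{(\lambda-1)k}\epsilon^{(\lambda-1)k}\le(e\lambda)^k\epsilon^{(\lambda-1)k}.$$

There are at most $(eN/2k)^{2k}$ sets of $2k$ columns, and each lies in a subspace of dimension $2k$. By (13), the logarithm of the union bound, divided by $k$, is at most

$$\rho^2-(\lambda-1)(1+\eta)\ell+O(\ln(\lambda\ell))=-\frac\eta2\lambda\ell+(1+\eta)\ell+O(\ln(\lambda\ell)),$$

with an absolute implied constant. For $\lambda$ large in terms of $\eta$, this is negative for all $\ell\ge1$.

Hence some unit vector $\beta$ satisfies $\|Ax-\beta\|^2>\epsilon$ for every $x$ with at most $2k$ nonzero entries. Since $f(x^0)=1/2$ and $f^*=0$, this is the required inequality. Finally, (13) gives $N\le\kappa e^{C\ell}$ for some $C$ that depends only on $\eta$. Adding zero columns extends the instance to every $n\ge N$. ∎
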